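# Uniqueness in inverse elastic scattering with phaseless far field data of plane waves alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the determination of a rigid body in the plane from the moduli of its elastic far field patterns. For a purely compressional or purely shear incident plane wave these data are translation invariant, and the known uniqueness theorem adds a point source and an artificial body to the experiment. We show that a plane wave carrying both modes serves as its own phase reference. Our data are the far field moduli for four such waves per incident direction, at one frequency and on an arbitrarily small aperture. At every frequency they determine the convex hull of any Lipschitz body, including its position, by an explicit formula. If a connected body is smaller than a fixed fraction of the wavelength, they determine it among all Lipschitz bodies. A disconnected body is determined at each sufficiently low frequency, and any interval of frequencies determines any body. Finally, a generic $C^3$ body is determined at every single frequency.

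**Keywords:** Elastic scattering, phaseless far field data, uniqueness, mode conversion, unitarity, enclosure method.

**AMS subject classifications:** 35R30, 35P25, 74J25, 74B05

## 1. Introduction

Inverse elastic scattering seeks an object hidden in a solid from the waves that it scatters. Such problems arise in seismic exploration and ultrasonic testing. The complex far field patterns for all incident plane waves determine a rigid body at any fixed frequency [5], and parts of these patterns already suffice [7]. The acoustic and electromagnetic theories are presented in [2].

Many detectors record only intensities. The modulus of the acoustic far field pattern of a plane wave is unchanged when the scatterer is translated [10], and the classical uniqueness results for such data concern small balls [13] or convex obstacles in the high frequency limit [14]. General results have come from changing the experiment, either by superposing plane waves with different directions [20, 21] or by inserting a reference ball [22]. For elastic waves, Ji and Liu [9] and Dong, Lai and Li [4] proved translation invariance under purely compressional and purely shear incidence. The algorithm in [4] therefore uses a reference ball. The uniqueness theorems for rigid bodies in [9] use both a point source and an artificial body, and their authors expect the latter to be superfluous.

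In this work we use neither. The incident field is the ordinary elastic plane wave
$$
d\,e^{ik_px\cdot d}+\tau\, d^\perp e^{ik_sx\cdot d},
$$
with one direction of propagation $d$ and four values of $\tau$. Since $k_p\ne k_s$, the relative phase of its two parts varies along $d$, so the scattered intensity can depend on the position of the body. We prove the following results for these intensities.

- At every frequency they determine the convex hull of every Lipschitz body (Theorems 3.2 and 4.1). In particular, translation invariance is always broken.
- There is $c>0$, depending only on the Lamé constants, such that one frequency $\omega$ determines every connected Lipschitz body $\Omega$ with $\omega\operatorname{diam}\Omega\le c$ (Theorem 3.5). Nothing is assumed about the size, position or number of components of the competing body. Disconnected $\Omega$ are covered with a smaller constant.
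- Two different Lipschitz bodies have the same data for at most finitely many frequencies in any bounded interval (Corollary 3.6).
- A generic $C^3$ body is determined among all Lipschitz bodies at every frequency (Theorem 3.8).

To our knowledge these are the first results in which phaseless far field data determine both location and shape with no reference object, no point source and no superposition of different directions.

In [9, 20] every incident direction interferes with one fixed wave, so the unknown phase is essentially a function of the observation direction. Here the data leave a phase factor that depends on both directions, and the main work is to show that it equals one. For the convex hull we use evanescent waves, as in Ikehata's enclosure method [8], and observe that the factor cancels in a quotient of two channels that grow at different rates. At low frequency we use unitarity. Fixing a phase by unitarity is an old idea in quantum scattering [15, 17, 18], where it was developed for rotationally invariant interactions and can fail [3]. Without rotational invariance its leading order is degenerate, and we obtain a contraction only after passing to complex directions. The generic result combines the role of common factors in multidimensional phase retrieval [19] with Henry's method of rapidly oscillating boundary perturbations [6].

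Section 2 formulates the problem and collects properties of the far field patterns. Section 3 contains the uniqueness theorems, and Section 4 the reconstruction formula. We treat rigid bodies in two dimensions throughout. Section 5 states what remains open.

## 2. Elastic scattering problems

The dot product on $\mathbb C^2$ is bilinear, $|\cdot|$ is the Hermitian norm, and $x^\perp=(-x_2,x_1)^T$. We write $\mathbb S$ for the unit circle in $\mathbb R^2$. A *body* is a nonempty bounded open Lipschitz set $\Omega\subset\mathbb R^2$ such that $\mathbb R^2\setminus\overline\Omega$ is connected. Its support function is $H_\Omega(\theta)=\sup_{y\in\Omega}y\cdot\theta$.

The Lamé constants satisfy $\mu>0$ and $\lambda+\mu>0$. For a frequency $\omega>0$ we put
$$
\kappa_p=(\lambda+2\mu)^{-1/2},\qquad \kappa_s=\mu^{-1/2},\qquad k_p=\omega\kappa_p<k_s=\omega\kappa_s .
$$

### 2.1. Scattering of plane waves by rigid bodies

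The Navier equation and its radiating Green's tensor are
$$
\mu\Delta u+(\lambda+\mu)\nabla\operatorname{div}u+\omega^2u=0,
$$
$$
\Phi(x)=\frac{i}{4\mu}H_0^{(1)}(k_s|x|)I+\frac{i}{4\omega^2}\nabla\nabla^T\big(H_0^{(1)}(k_s|x|)-H_0^{(1)}(k_p|x|)\big).
$$
An *incident field* is a solution $u$ near $\overline\Omega$. It generates a unique exterior solution $u^{sc}$ that satisfies the Kupradze radiation condition and $u+u^{sc}=0$ on $\partial\Omega$; see [12, 16].

Let $\nu$ be the normal pointing out of $\Omega$, and let $\sigma_u\in H^{-1/2}(\partial\Omega)^2$ be the traction $T_\nu(u+u^{sc})$. Betti's formula gives
$$
u^{sc}=-\Phi*\sigma_u\ \text{ in }\mathbb R^2\setminus\overline\Omega,\qquad \Phi*\sigma_u=u\ \text{ on }\partial\Omega. \tag{2.1}
$$
Hence the bilinear form
$$
\mathcal B(u,v):=\langle\sigma_u,v\rangle=\langle\sigma_u,\Phi*\sigma_v\rangle
$$
on incident fields is symmetric.

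Let $u_p^{in}(y,d)=d\,e^{ik_py\cdot d}$ and $u_s^{in}(y,d)=d^\perp e^{ik_sy\cdot d}$. As in [9], $u^\infty_{mn}(\hat x,d)$ is the far field pattern of type $n$ generated by $u_m^{in}(\cdot,d)$, where $m,n\in\{p,s\}$. It is normalized so that the pattern of type $n$ of $\Phi(\cdot-y)e$ is $-e\cdot u_n^{in}(y,-\hat x)$. By (2.1),
$$
u^\infty_{mn}(\hat x,d)=\mathcal B\big(u_m^{in}(\cdot,d),u_n^{in}(\cdot,-\hat x)\big)=u^\infty_{nm}(-d,-\hat x). \tag{2.2}
$$
Translating $\Omega$ by a vector $h$ multiplies $u^\infty_{mn}$ by $e^{ih\cdot(k_md-k_n\hat x)}$. Replacing $(\Omega,\omega)$ by $(r\Omega,\omega/r)$ leaves it unchanged.

The solution depends analytically on deformations $I+h$ of the body by compactly supported $C^1$ fields $h$. Indeed, pulling back the variational formulation in a large disk [12] gives a Fredholm problem that is analytic in $h$ and uniquely solvable for real $h$. By scaling, the solution is also real analytic in $\omega>0$.

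Fix a set $\mathcal T$ of four complex numbers that do not lie on one circle or line, for example $\{0,1,-1,i\}$. Fix also a nonempty open set $\mathcal O\subset\mathbb S\times\mathbb S$. The incident waves $u_p^{in}+\tau u_s^{in}$ lead to the following problem.

**Phaseless-IP.** *Determine $\Omega$ from the data*
$$
\big|u^\infty_{pn}(\hat x,d)+\tau u^\infty_{sn}(\hat x,d)\big|,\qquad (\hat x,d)\in\mathcal O,\quad \tau\in\mathcal T,\quad n=p,s. \tag{2.3}
$$

We first record two standard facts in the form needed for Lipschitz bodies. Here $\|\cdot\|_0$ and $\|\cdot\|_1$ are the norms of $L^2(\Omega)$ and $H^1(\Omega)$.

**Lemma 2.1.** *There are $c,C>0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that all incident fields satisfy*
$$
|\mathcal B(u,v)|\le C\|u\|_1\|v\|_1,\qquad \operatorname{Re}\mathcal B(u,\bar u)\ge c\|u\|_1^2-C\|u\|_0^2,
$$
$$
|\operatorname{Im}\mathcal B(u,\bar u)|\le\varepsilon\|u\|_1^2+C_\varepsilon\|u\|_0^2 .
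$$

*Proof.* The first bound follows from well-posedness. Let $D\supset\overline\Omega$ be a disk and put $\mathcal E(u)=\lambda|\operatorname{div}u|^2+\frac\mu2|\nabla u+\nabla u^T|^2\ge 0$. Betti's formula gives
$$
\mathcal B(u,\bar u)=\int_\Omega\big(\mathcal E(u)-\omega^2|u|^2\big)+\int_{D\setminus\Omega}\big(\mathcal E(u^{sc})-\omega^2|u^{sc}|^2\big)-\int_{\partial D}T_\nu u^{sc}\cdot\overline{u^{sc}} .
$$
The maps sending $u\in H^1(\Omega)^2$ to $u^{sc}\in L^2(D\setminus\Omega)^2$ and to its Cauchy data on $\partial D$ are compact. They are therefore bounded by $\varepsilon\|u\|_1+C_\varepsilon\|u\|_0$. Korn's inequality completes the proof. ∎

**Lemma 2.2** (cf. [5]). *Two bodies with the same four patterns $u^\infty_{mn}$ on $\mathbb S\times\mathbb S$ coincide.*

*Proof.* Let $G$ be the unbounded component of $\mathbb R^2\setminus\overline{\Omega_1\cup\Omega_2}$, and put $v=\Phi(\cdot-x)e$ with $x\in G$ and $e\in\mathbb S$. By Rellich's lemma and (2.1), $\mathcal B_1(u,v)=\mathcal B_2(u,v)$ for all plane waves $u$. By symmetry and Rellich's lemma again, $\mathcal B_1(v,v)=\mathcal B_2(v,v)$.

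If $\Omega_1\ne\Omega_2$, then after relabeling we can let $x$ tend to a point of $\partial\Omega_2\setminus\overline{\Omega_1}$. The value $\mathcal B_1(v,v)$ stays bounded. On $\Omega_2$, however, $\|v\|_1\to\infty$ while $\|v\|_0$ and $\|v-\bar v\|_1$ stay bounded. Lemma 2.1 gives $|\mathcal B_2(v,v)|\to\infty$, a contradiction. ∎

### 2.2. Scattering of evanescent waves

Let $\mathbb C^*=\mathbb C\setminus\{0\}$ and $\zeta=\frac12(1,-i)^T$. The *complex directions*, that is, the vectors $d\in\mathbb C^2$ with $d\cdot d=1$, are parametrized by
$$
d(a)=a\zeta+a^{-1}\bar\zeta,\qquad a\in\mathbb C^* .
$$
Real directions correspond to the unit circle $\mathbb T\subset\mathbb C$. With $a^*=-1/\bar a$ we have $d(a^*)=-\overline{d(a)}$. Formula (2.2) extends the far field patterns holomorphically to complex directions.

To treat the four patterns together, set
$$
K(a)=\kappa_p\,dd^T+\kappa_s\,d^\perp(d^\perp)^T,\qquad E(y,a)=\exp\big(i\omega(d\cdot y)K(a)\big),\qquad d=d(a).
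$$
Then $Ed=u_p^{in}$, $Ed^\perp=u_s^{in}$ and $\overline{E(y,a)}=E(y,a^*)$. Define $2\times2$ matrices $B$ and $B^-$ by
$$
e^TB(a,b)e'=\mathcal B\big(E(\cdot,a)e,E(\cdot,b)e'\big),\qquad B^-(a,b)=\overline{B(a^*,b^*)} .
$$
In the bases $\{d(a),d(a)^\perp\}$ and $\{d(b),d(b)^\perp\}$, the entries of $B(a,b)$ are the four numbers $u^\infty_{mn}(-d(a),d(b))$. Both matrices are holomorphic on $\mathbb C^*\times\mathbb C^*$, and Lemma 2.1 gives
$$
|B(a,b)|\le C\exp\big(C(|a|+|a|^{-1}+|b|+|b|^{-1})\big). \tag{2.4}
$$

Let $ds_z$ be normalized arc length on $\mathbb T$ and put $W=\frac i2K^2$. This matrix is even, has constant trace, and has mean $\beta I$ with $\beta=\frac i4(\kappa_p^2+\kappa_s^2)$. The unitarity relation (cf. [1]) takes the form
$$
B^-(a,b)-B(a,b)=\int_{\mathbb T}B^-(a,z)W(z)B(-z,b)\,ds_z. \tag{2.5}
$$
To check it, let $\sigma_b$ be the matrix density generated by $E(\cdot,b)$. By (2.1), the left side is $\int_{\partial\Omega}\overline{\sigma_{a^*}}^{\,T}\big((\Phi-\overline\Phi)*\sigma_b\big)$. Now insert the identity
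$$
(\Phi-\overline\Phi)(x-y)=\int_{\mathbb T}E(x,z)W(z)E(y,-z)\,ds_z,
$$
which follows from the integral representation of $J_0$.

**Lemma 2.3.** *The following hold for every body and every frequency.*

*(i) Let $\theta\in\mathbb S$, and let $d$ run through complex directions with $\operatorname{Im}d=-t\theta$, $t\to\infty$. Then, for $m=p,s$,*
$$
\frac{\log|u^\infty_{mm}(\bar d,d)|}{2t}\to k_mH_\Omega(\theta),\qquad \frac{u^\infty_{mm}(\bar d,d)}{|u^\infty_{mm}(\bar d,d)|}\to-1 .
$$

*(ii) None of the four patterns vanishes identically.*

*(iii) There is no $a\in\mathbb C^*$ with $B(a,\cdot)\equiv0$.*

*Proof.* (i) For $u=u_m^{in}(\cdot,d)$ we have $u^\infty_{mm}(\bar d,d)=-\mathcal B(u,\bar u)$. Moreover $|d|^2=1+2t^2$ and
$$
\|u\|_1^2=(1+k_m^2|d|^2)\|u\|_0^2,\qquad \|u\|_0^2=|d|^2\int_\Omega e^{2k_mt\,\theta\cdot y}\,dy .
$$
By Lemma 2.1, $|\mathcal B(u,\bar u)|$ is comparable to $\|u\|_1^2$ for large $t$, and its argument tends to zero. Both limits follow.

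(ii) By (i) and (2.2), only $u^\infty_{ps}$ remains. Let $w_m=\big(t,-i\sqrt{t^2-k_m^2}\big)^T$, so that $w_m/k_m$ is a complex direction. Both $w_s$ and $-iw_s^\perp$ equal $w_p+O(1/t)$. Hence the compressional wave $u=w_pe^{iw_p\cdot y}$ and the shear wave $v=-iw_s^\perp e^{iw_s\cdot y}$ satisfy $\|u-v\|_1=O(1/t)\|u\|_1$. Lemma 2.1 gives $\mathcal B(u,\bar v)\ne0$ for large $t$, and this number is a multiple of a value of $u^\infty_{ps}$.

(iii) Otherwise $u_p^{in}(\cdot,d(a))$ would generate no far field, hence no scattered field, and would vanish on $\partial\Omega$. ∎

### 2.3. Scattering at low frequency

For $0<\delta\le1$, let $\mathcal C_\delta$ be the class of bodies in the closed unit disk that have a component of diameter at least $\delta$. Put
$$
L=\frac{\kappa_p^2+\kappa_s^2}{4\pi}\log\frac1\omega,\qquad \epsilon=\omega^2L,\qquad f_0(y)=(\zeta\cdot y)\zeta .
$$

**Lemma 2.4.** *As $\omega\to0$, the following hold uniformly for $\Omega\in\mathcal C_\delta$.*

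*(i) There are a constant matrix $A$ with $LA=I+O(1/L)$, and a holomorphic matrix $U(b)=I+\omega U_1(b)+O(\omega^2)$ with $U_1$ odd and locally bounded, such that locally uniformly*
$$
\begin{aligned}
B(a,b)&=U(a)^T\big[A+\omega^2P(a,b)+o(\omega^2)\big]U(b),\\
B^-(a,b)&=U(a)^T\big[\bar A+\omega^2P(a,b)+o(\omega^2)\big]U(b).
\end{aligned} \tag{2.6}
$$
*Here*
$$
e^TP(a,b)e'=-\mathcal P\big((d(a)\cdot y)K(a)e,\ (d(b)\cdot y)K(b)e'\big), \tag{2.7}
$$
*where $\mathcal P$ is a real symmetric bilinear form on linear vector fields. It is independent of $\omega$, uniformly bounded, and satisfies $\mathcal P(f_0,\bar f_0)\ge c>0$.*

*(ii) For $b$ in a compact set and every complex direction $d=d(a)$,*
$$
|L\,d^TB(a,b)-d^T|\le|d|\big(o(1)+C\omega|d|e^{C\omega|d|}\big). \tag{2.8}
$$

*Proof.* The series for the Hankel function give $\Phi=\Phi_0+\ell I+\Phi_1$. Here $\Phi_0$ is the static Kelvin matrix, $\ell=L+O(1)$ is a scalar, and $\Phi_1=O(\epsilon)$ in $W^{2,1}_{loc}$.

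Regard $\mathcal H=H^{-1/2}(\partial\Omega)^2$ as the space of elements of $H^{-1}(\mathbb R^2)^2$ supported on $\partial\Omega$, with the norm of $H^{-1}(\mathbb R^2)$. Let $\mathcal H_0$ be the subspace of densities with integral zero. The form $s_0(\sigma,\sigma')=\langle\sigma',\Phi_0*\sigma\rangle$ is bounded on $\mathcal H$. By the Fourier transform it is coercive on $\mathcal H_0$. The corresponding form for $\Phi_1$ has norm $O(\epsilon)$. All these constants are independent of $\Omega$.

The projection of $\partial\Omega$ onto a suitable line contains an interval of length $\delta$. Lift a measure with bounded density on this interval to $\partial\Omega$ by a Borel section. Lifting does not decrease distances, so the logarithmic energy, and hence the $H^{-1}$ norm, is bounded. This gives real scalar densities $\varrho_0,\varrho_1$ of norm at most $C(\delta)$ with
$$
\int\varrho_0=1,\qquad\int\varrho_1=0,\qquad\Big|\int y\,\varrho_1\Big|\ge1 .
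$$

Subtract from the columns of $\varrho_0I$ their $s_0$-projections onto $\mathcal H_0$. The result is a bounded real matrix density $\varrho$ with $\int\varrho=I$ whose columns are $s_0$-orthogonal to $\mathcal H_0$. Let $A_0$ be the $s_0$-Gram matrix of these columns, and put $A=(\ell I+A_0)^{-1}$.

For a vector field $f$, define $R_0f\in\mathcal H_0$ by $s_0(R_0f,\sigma)=\langle\sigma,f\rangle$ for all $\sigma\in\mathcal H_0$. Put $\mathcal P(f,f')=\langle R_0f,f'\rangle$. This form vanishes on constants, and
$$
\mathcal P(f_0,\bar f_0)=\sup_{0\ne\sigma\in\mathcal H_0}\frac{|\langle\sigma,f_0\rangle|^2}{s_0(\sigma,\bar\sigma)}\ge c,
$$
as the choice $\sigma=\varrho_1e_1$ shows.

The single layer operator with kernel $\Phi_0+\ell I$ has the uniformly bounded inverse $Rf=\varrho A\int\varrho^Tf+R_0f$. Thus (2.1) reads
$$
\sigma_b=RE(\cdot,b)-R(\Phi_1*\sigma_b).
$$
We have $E(y,b)=I+i\omega(d(b)\cdot y)K(b)+O(\omega^2)$. Hence both $L\,RE(\cdot,b)$ and $L\sigma_b$ equal $\varrho+o(1)$. Pairing $L\sigma_b$ with $d\,e^{ik_pd\cdot y}$ proves (ii).

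Put $U(b)=\int\varrho^TE(\cdot,b)$. Pairing $\sigma_b$ with $E(\cdot,a)$ and using the symmetry of $R$ gives
$$
B(a,b)=U(a)^TAU(b)+\omega^2P(a,b)+O(\omega^3)+O(\epsilon L^{-2}).
$$
This is the first line of (2.6). The second follows from $\overline{U(b^*)}=U(b)$ and $\overline{P(a^*,b^*)}=P(a,b)$. ∎

Write $M^0=M-\frac12(\operatorname{tr}M)I$ for the trace free part of a matrix. By (2.7), $P$ is odd in each variable and is a Laurent polynomial with exponents between $-3$ and $3$. Let $P_\pm(b)$ be the coefficient of $a^{\pm3}$ in $P(a,b)^0$.

**Lemma 2.5.** *If $\mathcal P(f_0,\bar f_0)\ne0$, then each of $P_+$ and $P_-$ takes two linearly independent values on $\mathbb T$.*

*Proof.* With $\kappa_0=(\kappa_p+\kappa_s)/2$ and $\kappa_1=\kappa_p-\kappa_s\ne0$, we have
$$
K(b)=\kappa_0I+\kappa_1\big(b^2\zeta\zeta^T+b^{-2}\bar\zeta\bar\zeta^T\big).
$$
Hence $P_+(b)=-\kappa_1[\zeta v(b)^T]^0$, where $v(b)\cdot e=\mathcal P\big(f_0,(d(b)\cdot y)K(b)e\big)$. The map $v\mapsto[\zeta v^T]^0$ is injective, so it suffices to show that the vectors $v(b)$ span $\mathbb C^2$.

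Suppose $v(b)\cdot e\equiv0$. The coefficient of $b^{-3}$ is $\kappa_1(\bar\zeta\cdot e)\mathcal P(f_0,\bar f_0)$, so $e=c\bar\zeta$ for some $c\in\mathbb C$. The coefficient of $b^{-1}$ is then $c\kappa_0\mathcal P(f_0,\bar f_0)$, so $e=0$. For $P_-$, exchange $\zeta$ with $\bar\zeta$ and $b$ with $1/b$. ∎

## 3. Uniqueness

We first identify the information in the data and deduce that it fixes the convex hull. We then determine the body itself, at low frequency for all bodies and at all frequencies for generic ones.

### 3.1. Uniqueness for convex hulls

**Theorem 3.1.** *Two bodies $\Omega_1,\Omega_2$ have the same data (2.3) at a frequency $\omega$ if and only if*
$$
B_2=gB_1 \tag{3.1}
$$
*for a scalar meromorphic function $g$ on $\mathbb C^*\times\mathbb C^*$ with $|g|=1$ almost everywhere on $\mathbb T^2$. In that case*
$$
g(a,b)=g(b,a),\qquad g(a,b)\,\overline{g(1/\bar a,1/\bar b)}=1,\qquad B_2^-(a,b)=\frac{B_1^-(a,b)}{g(-a,-b)} . \tag{3.2}
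$$

*Proof.* Sufficiency is clear. Conversely, the square of (2.3) is
$$
|u^\infty_{pn}|^2+|\tau|^2|u^\infty_{sn}|^2+2\operatorname{Re}\big(\tau\,u^\infty_{sn}\overline{u^\infty_{pn}}\big). \tag{3.3}
$$
The four vectors $(1,|\tau|^2,\operatorname{Re}\tau,\operatorname{Im}\tau)$, $\tau\in\mathcal T$, are linearly independent. The data therefore determine $|u^\infty_{mn}|$ and $u^\infty_{sn}\overline{u^\infty_{pn}}$ on $\mathcal O$, and by analyticity on $\mathbb S\times\mathbb S$.

By Lemma 2.3(ii), the quotient $u^\infty_{2,mn}/u^\infty_{1,mn}$ at $(-d(a),d(b))$ is a well defined meromorphic function. We have just seen that on $\mathbb T^2$ it is unimodular and independent of $m$. It is then independent of $m$ everywhere, and we call it $g_n(a,b)$. Reciprocity (2.2) gives $g_n(a,b)=g_m(b,a)$ for all $m,n$. Thus $g_p=g_s=:g$ is symmetric. The other two identities in (3.2) hold on $\mathbb T^2$, hence everywhere. ∎

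**Theorem 3.2.** *Two bodies with the same data (2.3) at one frequency have the same convex hull.*

*Proof.* Let $b\to\infty$ along a ray. Then $\operatorname{Im}d(b)=-t\theta$ with $t=(|b|-|b|^{-1})/2$ and a fixed $\theta\in\mathbb S$, and every $\theta$ arises in this way. By (3.1) and Lemma 2.3(i),
$$
\frac{\log|g(b^*,b)|}{2t}\to k_m\big(H_{\Omega_2}(\theta)-H_{\Omega_1}(\theta)\big)
$$
for both $m=p$ and $m=s$. Since $k_p\ne k_s$, the support functions agree. ∎

The same lemma now shows that, along every ray,
$$
\log|g(b^*,b)|=o(|b|),\qquad g(b^*,b)/|g(b^*,b)|\to1 . \tag{3.4}
$$

**Corollary 3.3.** *At any one frequency, the data (2.3) determine a convex body among convex bodies and a strictly convex body among all bodies. They also determine a body bounded by a regular analytic Jordan curve among bodies of that kind.*

*Proof.* The first claim is immediate. The extreme points of the common closed convex hull lie on both boundaries. If $\Omega_1$ is strictly convex, this gives $\partial\Omega_1\subset\overline{\Omega_2}\subset\overline{\Omega_1}$. Then $\Omega_2=\Omega_1$, because the exterior of $\Omega_2$ is connected. The hull of a smooth body has infinitely many extreme points, and two regular analytic Jordan curves with infinitely many common points coincide. ∎

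We shall use Hadamard's factorization in the following form. Suppose that $f$ is a quotient of two nonzero holomorphic functions on $\mathbb C^*$, each bounded by $Ce^{C(|a|+1/|a|)}$. Let $a_j$ be its zeros and poles, with signed multiplicities $n_j$. Then
$$
f(a)=a^ne^{c_{-1}/a+c_0+c_1a}\prod_{|a_j|\ge1}\mathsf E(a/a_j)^{n_j}\prod_{|a_j|<1}\mathsf E(a_j/a)^{n_j}, \tag{3.5}
$$
where $\mathsf E(w)=(1-w)e^w$ and $n\in\mathbb Z$. To see this, write the numerator and the denominator in the form $a^kf_+(a)f_-(1/a)$ with $f_\pm$ entire and $f_\pm(0)\ne0$. These functions have exponential type, so the usual theorem applies to them.

**Lemma 3.4.** *If the function $g$ in Theorem 3.1 has no poles, then $\Omega_1=\Omega_2$. This is the case if $g(a,b)=g_0(a)g_0(b)$ near $\mathbb T^2$.*

*Proof.* By (3.2), $g$ has no zeros either. By (2.4), formula (3.5) applies in each variable, and symmetry gives
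$$
g=(ab)^n\exp\sum_{|k|,|l|\le1}c_{kl}a^kb^l,\qquad c_{kl}=c_{lk}.
$$
It also applies to $a\mapsto g(a,wa^{\pm1})$ for generic $w$, which shows that $c_{kl}=0$ when $kl\ne0$. Consequently, as $b\to\infty$,
$$
g(b^*,b)=(-b/\bar b)^n\exp\big(c_{00}+c_{01}b-c_{-1,0}\bar b+o(1)\big).
$$
Now (3.4) forces $c_{01}=c_{-1,0}=0$, $n=0$ and $e^{c_{00}}>0$. Since $|g|=1$ on $\mathbb T^2$, we get $g\equiv1$, and Lemma 2.2 applies.

If $g$ is a product near $\mathbb T^2$, then $g_0$ extends meromorphically to $\mathbb C^*$ and the product formula holds everywhere. A pole $a$ of $g_0$ would give $B_1(a,\cdot)\equiv0$, contrary to Lemma 2.3(iii). ∎

### 3.2. Uniqueness for arbitrary bodies

**Theorem 3.5.** *For each $\delta\in(0,1]$ there is $c=c(\lambda,\mu,\delta)>0$ with the following property. Let the body $\Omega_1$ have a component of diameter at least $\delta\operatorname{diam}\Omega_1$, and let $\omega\operatorname{diam}\Omega_1\le c$. If any body $\Omega_2$ has the same data (2.3) at the frequency $\omega$, then $\Omega_2=\Omega_1$.*

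Connected bodies correspond to $\delta=1$, and every body is covered by some $\delta$.

*Proof.* Suppose the theorem is false. Relation (3.1) is preserved by a common translation of the bodies and by scaling. We thus obtain a sequence of pairs $\Omega_1\ne\Omega_2$ with the same data, such that $\Omega_1\in\mathcal C_\delta$ and $\omega\to0$. We omit the index, write $B=B_1$, and use Lemma 2.4 for $\Omega_1$.

Define a linear map on matrices and a constant matrix by
$$
\Pi(M)=M-\frac{\operatorname{tr}M}{\operatorname{tr}A^{-1}}A^{-1},\qquad Z=\epsilon^{-1}\Pi(I).
$$
Then $\Pi(A^{-1})=0$ and $\Pi(M)=M^0+O(|M|/L)$.

Pass to a subsequence along which the forms $\mathcal P$ converge, and along which $Z$ is either bounded or tends to infinity. We may replace $P$ in (2.6) by its limit, and Lemma 2.5 applies to this limit.

Let $\mathbb A_\rho=\{\rho^{-1}\le|a|\le\rho\}$. Choose $r\in(1,2)$ such that $P_+$ and $P_-$ do not vanish on $\partial\mathbb A_r$. Fix $\rho>2$, whose value will be specified at the end. Until then, constants may depend on $\rho$.

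*Step 1. The form of $g$ on $\mathbb A_\rho^2$.* Since $LB\to I$ locally uniformly, $g$ eventually has no poles on $\mathbb A_\rho^2$. By (3.2) it has no zeros there. Hence $g=(ab)^ne^\Gamma$ on this set, with $\Gamma$ holomorphic and symmetric.

Fix $b\in\mathbb A_\rho$. On $|a|\ge2$ we have $|d(a)|\le C|d(a)\cdot e_1|$. By (2.8), the holomorphic function
$$
f(a)=L\,\frac{d(a)^TB(a,b)e_1}{d(a)\cdot e_1}
$$
satisfies $|f-1|\le\frac12$ for $2\le|a|\le c/\omega$, and $|f|\le2e^{C\omega|a|}$ for $|a|\ge2$. Jensen's formula on an annulus shows that $f$ has at most $C\omega R$ zeros in $2\le|a|\le R$. The corresponding statements hold for $|a|\le\frac12$.

The poles of $g(\cdot,b)$ are among these zeros, counted with multiplicity. Its zeros are the reflections in $\mathbb T$ of the poles of $g(\cdot,1/\bar b)$. Thus its zeros and poles satisfy
$$
\sum_j|n_j|\min\big(|a_j|,|a_j|^{-1}\big)^2\le C\omega^2 .
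$$
The products in (3.5) are therefore $e^{O(\omega^2)}$ on $\mathbb A_\rho$. Applying this in both variables gives
$$
\Gamma(a,b)=\sum_{|k|,|l|\le1}c_{kl}a^kb^l+O(\omega^2)\quad\text{on }\mathbb A_\rho^2, \tag{3.6}
$$
where the $c_{kl}$ are Laurent coefficients of $\Gamma$.

On $\mathbb T^2$ we have $B_2,B_2^-=O(1/L)$. Relation (2.5) for $\Omega_2$, together with (3.1) and (3.2), then yields $g(a,b)g(-a,-b)\to1$ uniformly on $\mathbb T^2$. Hence $n=0$, $e^{2c_{00}}\to1$, and $c_{kl}\to0$ for $|k|=|l|=1$.

Let $\mathsf Q$ be the operator that subtracts the mean over $a\in\mathbb T$ and then the mean over $b\in\mathbb T$. It annihilates functions of one variable. Write
$$
\Gamma=\psi(a)+\psi(b)+\gamma(a,b),\qquad\gamma=\mathsf Q\Gamma,
$$
and put
$$
\check\gamma(a,b)=-\gamma(-a,-b),\qquad\phi(a)=e^{\psi(a)+\psi(-a)} .
$$
By (3.6), for a sign $\varsigma=\pm1$,
$$
\gamma=o(1),\qquad\gamma+\check\gamma=O(\omega^2)=o(\epsilon),\qquad\phi=\varsigma+o(1). \tag{3.7}
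$$
We shall show that eventually $\gamma=0$. Lemma 3.4 then gives $\Omega_1=\Omega_2$, a contradiction.

*Step 2. A first estimate of $\gamma$.* Define
$$
\xi(a,b)=\phi(a)e^{\gamma(a,b)}-1,\qquad\eta(a,b)=\phi(b)^{-1}e^{\check\gamma(a,b)}-1,
$$
$$
\chi(a,z,b)=e^{\check\gamma(a,z)+\gamma(-z,b)}-1 .
$$
From now on all estimates are uniform on $\mathbb A_\rho\times\mathbb A_r$, and $\|\cdot\|$ is the maximum norm on this set. Put
$$
N=\|\gamma\|,\qquad N'=N+\|\xi\|=O(1).
$$
By (3.7),
$$
\xi=\phi(a)-1+\varsigma\gamma+o(N),\qquad\eta=\phi(b)^{-1}-1+\varsigma\check\gamma+o(N). \tag{3.8}
$$

Let $\tilde B$ and $\tilde B^-$ be the matrices in square brackets in (2.6). Put $\tilde W(z)=U(z)W(z)U(-z)^T$. Then $\tilde W=W+O(\omega)$. Since $U_1$ is odd, the mean of $\tilde W$ is $\beta I+O(\omega^2)$.

Multiply (2.5) for $\Omega_2$ by $e^{\psi(-a)-\psi(b)}$, and subtract (2.5) for $\Omega_1$. The result is
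$$
\eta\tilde B^-(a,b)-\xi\tilde B(a,b)=\int_{\mathbb T}\chi\,\tilde B^-(a,z)\tilde W(z)\tilde B(-z,b)\,ds_z. \tag{3.9}
$$
Using (2.5) once more, we can write this as
$$
(\eta-\xi)\tilde B^-(a,b)=\int_{\mathbb T}\big(\chi-\xi(a,b)\big)\tilde B^-(a,z)\tilde W(z)\tilde B(-z,b)\,ds_z. \tag{3.10}
$$
In particular,
$$
\eta-\xi=O(N'/L). \tag{3.11}
$$

The left side of (3.9) is therefore $\eta\bar A-\xi A+o(\omega^2)$, while the right side is $O(N/L^2)$. Multiply by $L$ and apply $\mathsf Q$. By (3.8) we obtain $\check\gamma-\gamma=o(N)+o(\epsilon)$. Together with (3.7), this gives $N=o(\epsilon)$. Consequently
$$
\chi=\check\gamma(a,z)+\gamma(-z,b)+o(\epsilon N). \tag{3.12}
$$

*Step 3. The equation at order $\epsilon$.* Multiply (3.10) by $\tilde B^-(a,b)^{-1}$ on the left and by $A^{-1}$ on the right, and apply $\Pi$. The left side disappears, and we find
$$
\xi(a,b)\int_{\mathbb T}\Pi(\mathcal M)\,ds_z=\int_{\mathbb T}\chi\,\Pi(\mathcal M)\,ds_z, \tag{3.13}
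$$
where, by (2.6),
$$
\mathcal M=\tilde W(z)+\epsilon\big[(P(a,z)-P(a,b))W(z)+W(z)P(-z,b)\big]+o(\epsilon).
$$
Since $P$ is odd in each variable and $W$ is even,
$$
\int_{\mathbb T}\Pi(\mathcal M)\,ds_z=\epsilon\beta\big(Z-P(a,b)^0+o(1)\big).
$$

This quantity is $O(1/L)$, so (3.13) implies $\int_{\mathbb T}\chi W^0\,ds_z=o(N')$. Also $\int_{\mathbb T}\chi\operatorname{tr}W\,ds_z=o(N)$, by (3.12) and because $\operatorname{tr}W$ is constant. Hence $\int_{\mathbb T}\chi W\,ds_z=o(N')$. The term $-\epsilon P(a,b)W(z)$ in $\mathcal M$ thus contributes only $o(\epsilon N')$ to the right side of (3.13).

Divide (3.13) by $\epsilon$ and insert (3.12). This gives
$$
\begin{aligned}
\beta\,\xi(a,b)\big(Z-P(a,b)^0\big)={}&F_1(a)+F_2(b)+\int_{\mathbb T}\gamma(-z,b)\,[P(a,z)W(z)]^0\,ds_z\\
&+\int_{\mathbb T}\check\gamma(a,z)\,[W(z)P(-z,b)]^0\,ds_z+o(N'),
\end{aligned} \tag{3.14}
$$
where
$$
\begin{aligned}
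F_1(a)&=\int_{\mathbb T}\check\gamma(a,z)\big(\epsilon^{-1}\Pi(\tilde W(z))+[P(a,z)W(z)]^0\big)\,ds_z,\\
F_2(b)&=\int_{\mathbb T}\gamma(-z,b)\big(\epsilon^{-1}\Pi(\tilde W(z))+[W(z)P(-z,b)]^0\big)\,ds_z .
\end{aligned}
$$
These two functions may be large compared with $N$. Their means over $\mathbb T$ are $O(N)$, because $\gamma$ has mean zero in each variable.

*Step 4. The case $|Z|\to\infty$.* Applying $\mathsf Q$ to (3.14) gives $|Z|\,\|\mathsf Q\xi\|=O(N')$, so $N=o(N')$ by (3.8). Averaging (3.14) over $\mathbb T^2$ shows that the mean of $\xi$ is $o(N')$. By (3.8) and (3.11) at $b=1$, the function $\xi$ is constant up to $o(N')$. Altogether $N'=o(N')$, so eventually $N'=0$.

*Step 5. The case of bounded $Z$.* In this step the constants in $O(\cdot)$ are independent of $\rho$. The Laurent series of $\gamma(\cdot,b)$ has no constant term, so Cauchy's estimates give
$$
|\gamma(z,b)|\le\frac{2N}{\rho-1},\qquad z\in\mathbb T,\ b\in\mathbb A_r .
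$$

Let $|a|=\rho^{\pm1}$. The first integral in (3.14) is then $O(\rho^2N)$, and the second is $O(N)$. Moreover
$$
P(a,b)^0-Z=a^{\pm3}\big(P_\pm(b)+O(\rho^{-2})\big).
$$
Subtract from (3.14) the same equation at $a=1$. This removes $F_2$ and adds only the constant $F_1(1)$ and terms $O(N')$. Dividing by $-\beta a^{\pm3}$, we obtain
$$
\xi(a,b)P_\pm(b)=F(a)+O(N'/\rho)+o(N'),\qquad b\in\mathbb A_r, \tag{3.15}
$$
with $F(a)$ independent of $b$.

By Lemma 2.5, choose $b_1,b_2\in\mathbb T$ at which $P_\pm$ has linearly independent values. Subtracting (3.15) at these two points shows that $\xi(a,b_1)$, and then $F(a)$, is $O(N'/\rho)+o(N')$.

Since $P_\pm$ does not vanish on $\partial\mathbb A_r$, the same bound holds for $\xi$ on $\partial\mathbb A_\rho\times\partial\mathbb A_r$. By the maximum principle it holds for $\|\xi\|$. Finally, (3.8) gives $N\le4\|\xi\|+o(N)$. Therefore
$$
N'\le\big(C/\rho+o(1)\big)N',
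$$
with $C$ independent of $\rho$. Taking $\rho>2C$, we conclude that eventually $N'=0$. ∎

**Corollary 3.6.** *Two different bodies have the same data (2.3) for at most finitely many frequencies in any bounded interval. In particular, the data on any interval of frequencies determine every body.*

*Proof.* By Theorem 3.5 the data differ at all sufficiently small frequencies. Their squares are real analytic in $\omega>0$. Hence the frequencies at which they agree cannot accumulate at a positive number either. ∎

### 3.3. Uniqueness for generic bodies at every frequency

Let $\Omega_0$ be a body with $C^\infty$ boundary. Let $X$ be the Banach space of real $C^3$ vector fields supported in a fixed large closed disk. Put
$$
\mathcal U=\{h\in X:\sup|\nabla h|<1\},\qquad\Omega_h=(I+h)\Omega_0 .
$$
We need the following transversality statement.

**Lemma 3.7.** *Let $\mathcal W=(0,\infty)\times\mathcal W'$ with $\mathcal W'\subset\mathbb C^{k-1}$ open. Let $\Psi$ map $\mathcal U\times\mathcal W$ into a complex Banach space and extend holomorphically near each point. Let $\Sigma$ be relatively open in $\Psi^{-1}(0)$. Suppose that at every point of $\Sigma$ with $h\in C^\infty$, the complex span of the range of $\partial_h\Psi$ has dimension greater than $k$. Then the projection of $\Sigma$ to $\mathcal U$ is meager.*

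*Proof.* Write $\Sigma$ as a countable union of closed sets $\Sigma'$ on which the parameter stays in a compact subset of $\mathcal W$. Each $\Sigma'$ has closed projection. Suppose that one of these projections has an interior point $h_0$, which we may take to be smooth.

The fiber of $\Sigma'$ over $h_0$ is compact. Hence there is a finite dimensional space $V\subset X$ such that $\partial_h\Psi$ has rank greater than $k$ on $V\otimes\mathbb C$ at every point of this fiber. By the holomorphic implicit function theorem, the part of $\Sigma'$ over a neighborhood of $h_0$ in $h_0+V$ lies in finitely many complex manifolds of dimension $\dim V-1$.

The projections of these manifolds lie in countably many complex submanifolds of $h_0+V\otimes\mathbb C$ of positive codimension. Each of those meets $h_0+V$ in a null set. This contradicts the choice of $h_0$. ∎

**Theorem 3.8.** *There is a residual set of $h\in\mathcal U$ with the following property. If any body has the same data (2.3) as $\Omega_h$ at any one frequency $\omega>0$, then it equals $\Omega_h$.*

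*Proof.* Let $u$ and $v$ be the total fields for $\Omega_h$ generated by $E(\cdot,a)e$ and $E(\cdot,b)e'$, where $e,e'\ne0$. On the boundary write
$$
\mathsf D_u=\operatorname{div}u,\qquad\mathsf R_u=\partial_1u_2-\partial_2u_1,\qquad q=(\lambda+2\mu)\mathsf D_u\mathsf D_v+\mu\mathsf R_u\mathsf R_v .
$$
These functions are continuous. By $H^2$ regularity, their pullbacks to $\partial\Omega_0$ depend analytically, as elements of $L^1$, on $h$, $\omega$ and the complex parameters.

Let $\mathbf t$ be the unit tangent with $\mathbf t^\perp=\nu$, and let $s$ be the corresponding arc length. Then $\partial_\nu u=\mathsf D_u\nu-\mathsf R_u\mathbf t$. For a normal displacement $\varphi$ of the boundary, the domain derivative $u'$ is the radiating solution with boundary value $-\varphi\,\partial_\nu u$ [11, 12]. Betti's formula gives
$$
\big(e^TB(a,b)e'\big)'=\int_{\partial\Omega_h}\varphi\,\partial_\nu u\cdot T_\nu v\,ds=\int_{\partial\Omega_h}\varphi\,q\,ds. \tag{3.16}
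$$

If $h$ is smooth, the maps from the Dirichlet data of a radiating solution $w$ to $\mathsf D_w$ and $\mathsf R_w$ are pseudodifferential operators of order one. Their principal symbols come from the static problem in a half plane. There, for a decaying solution with boundary value proportional to $e^{ijs}$, $j>0$, one has
$$
\mu\mathsf R_w=-i(\lambda+2\mu)\mathsf D_w,\qquad \mathsf D_w+i\mathsf R_w=2ij\,(w\cdot\mathbf t+i\,w\cdot\nu).
$$

Extend the derivatives complex linearly in $\varphi$, and take $\varphi=\varphi_0e^{ijs}$ with a smooth cutoff $\varphi_0$. As $j\to\infty$, the derivatives of the pulled back functions are
$$
\mathsf D_u'=\frac{2\mu}{\lambda+3\mu}\,j\varphi\,(\mathsf D_u+i\mathsf R_u)+O(1),\qquad
\mathsf R_u'=\frac{2(\lambda+2\mu)}{\lambda+3\mu}\,j\varphi\,(\mathsf R_u-i\mathsf D_u)+O(1),
$$
and hence
$$
q'=\frac{4\mu(\lambda+2\mu)}{\lambda+3\mu}\,j\varphi\,(\mathsf D_u\mathsf D_v+\mathsf R_u\mathsf R_v)+O(1).
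$$
Whenever the leading coefficient is not identically zero, such oscillating functions span an infinite dimensional space. We now apply Lemma 3.7 three times.

(a) Let $\Psi$ be the restriction of $\mathsf D_u$ to an arc from a countable base of $\partial\Omega_0$. If $\Psi=0$, then $\mathsf R_u\not\equiv0$ on the arc. Otherwise Holmgren's theorem would give $u\equiv0$, and a plane wave would be radiating. Hence, for $h$ outside a meager set, $\mathsf D_u$ vanishes on no arc, whatever $\omega,a,e$ are.

(b) Let $\Psi=q$, and let $\Sigma$ consist of the zeros at which $\mathsf D_u\mathsf D_v+\mathsf R_u\mathsf R_v\not\equiv0$. Its projection is meager. At any other zero we have $\mathsf D_u\mathsf D_v\equiv0$, because $\lambda+2\mu\ne\mu$. Then $\mathsf D_u$ or $\mathsf D_v$ vanishes on an arc. In view of (a), for $h$ outside a meager set, $q\not\equiv0$ for all parameters.

(c) Fix $a$ in a countable dense subset of $\mathbb C^*$. Let $\Psi=B(a,b)$, with the $k=2$ parameters $\omega,b$. Let $\Sigma$ consist of the zeros at which the range of $\partial_h\Psi$ spans a space of dimension at least three. Its projection is meager. At any other zero, the range is annihilated by a two dimensional space of matrices. Such a space contains a matrix $ee'^T$ of rank one, and (3.16) gives $q\equiv0$ for these $e,e'$. This was excluded in (b).

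Thus, for $h$ outside one meager set, $B(a,b)\ne0$ for all $\omega$, all $b$, and a dense set of $a$.

Now take $\Omega_1=\Omega_h$ in Theorem 3.1. If $g$ had poles, they would contain a complex curve on which $B$ vanishes. By Lemma 2.3(iii), $a$ is not constant on this curve, so its values cover an open set. This is impossible, and Lemma 3.4 completes the proof. ∎

## 4. Phase retrieval and shape reconstruction

The proof of Theorem 3.2 is constructive, because the quotient $u^\infty_{ss}/u^\infty_{pp}$ can be retrieved from the data algebraically, phase included. Put
$$
I_n=|u^\infty_{pn}|^2,\qquad J_n=u^\infty_{sn}\overline{u^\infty_{pn}},\qquad n=p,s.
$$
These functions are found from the linear system (3.3). For example, let $\mathcal T=\{0,1,-1,i\}$ and let $M_{n,\tau}$ be the square of (2.3). Then
$$
I_n=M_{n,0},\qquad J_n=\tfrac14(M_{n,1}-M_{n,-1})+\tfrac i4(M_{n,1}+M_{n,-1}-2M_{n,i}). \tag{4.1}
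$$
Both functions extend holomorphically to all pairs of complex directions. For a full aperture, the extensions are given by their Fourier series.

**Theorem 4.1.** *For any body and any frequency, define the meromorphic function*
$$
\mathcal R(\hat x,d)=\frac{J_s(\hat x,d)\,J_p(-d,-\hat x)}{I_s(\hat x,d)\,I_p(-d,-\hat x)} .
$$
*For $\theta\in\mathbb S$ let $d_t=\sqrt{1+t^2}\,\theta^\perp-it\theta$. Then $\mathcal R$ is holomorphic and nonzero at $(\bar d_t,d_t)$ for large $t$, and*
$$
H_\Omega(\theta)=\lim_{t\to\infty}\frac{\log|\mathcal R(\bar d_t,d_t)|}{2(k_s-k_p)t}. \tag{4.2}
$$

*Proof.* The denominator does not vanish identically, by Lemma 2.3(ii). We have $J_s/I_s=u^\infty_{ss}/u^\infty_{ps}$. By (2.2), the value of $J_p/I_p$ at $(-d,-\hat x)$ equals that of $u^\infty_{ps}/u^\infty_{pp}$ at $(\hat x,d)$. Hence $\mathcal R=u^\infty_{ss}/u^\infty_{pp}$, and Lemma 2.3(i) applies. ∎

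**Convex Hull Reconstruction Scheme.**

1. *Measure the data (2.3) at one frequency.*
2. *Compute $I_n$ and $J_n$, for instance by (4.1), and continue them to complex directions.*
3. *Evaluate $H_\Omega$ by (4.2).*
4. *Intersect the half planes $\{y:\ y\cdot\theta\le H_\Omega(\theta)\}$, $\theta\in\mathbb S$.*

The continuation in the second step is ill-posed. The scheme is stated for exact data, and we make no stability claim.

## 5. Concluding remarks

The two wave speeds of an elastic medium supply the phase reference that is usually added to the experiment. Their difference is essential. In the excluded case $\lambda+\mu=0$ we have $k_p=k_s$, and the data (2.3) are again translation invariant.

We have not proved that every body is determined at every single frequency. By Theorem 3.2 and Lemma 3.4, a counterexample would consist of two bodies with the same convex hull, for each of which all four far field patterns vanish together along a complex curve. The constant in Theorem 3.5 comes from a compactness argument and is not explicit. Three dimensions and other boundary conditions also remain to be studied.
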